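\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nabe}{\nabla^{(\mathrm{e})}}
\newcommand{\nabm}{\nabla^{(\mathrm{m})}}

\title{A short proof that exponential families\\
of Markov chains are dually flat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nagaoka's theorem that an exponential family of
Markov kernels is dually flat and has the divergence rate as its canonical
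divergence. A kernel is represented by its stationary pair distribution,
and one identity for the Fisher metric then yields both the smoothness of
the family and its geometry. The proof uses no Perron--Frobenius eigenvalue
and no perturbation theory. The Perron--Frobenius normalization is recovered
at the end as a corollary.
\end{abstract}

\section{Introduction}

For an exponential family of distributions on a finite set,
\[
\log p_\theta(x)=C(x)+\theta^iF_i(x)-\psi(\theta)
\]
(repeated indices are summed from $1$ to $d$), the function $\psi$ is the
logarithm of an explicit finite sum, and the geometry of the family is found
by differentiating it \cite{AN}. Nagaoka \cite{Nag} studied the
corresponding families of Markov kernels,
\begin{equation}\label{eq:family}
\log w_\theta(y|x)=C(x,y)+\theta^iF_i(x,y)
+K_\theta(y)-K_\theta(x)-\psi(\theta).
\end{equation}
His main theorem, stated without proof as Theorems 3, 4, 5 and 8 of
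\cite{Nag}, says that such a family is dually flat: the Fisher metric is the
Hessian of $\psi$, the natural and the expectation parameters are dual affine
coordinates for the e- and m-connections, and the canonical divergence is the
divergence rate. We prove all of this, for every finite strongly connected
graph, in Theorems~\ref{th:eta}--\ref{th:div} below. What distinguishes
(\ref{eq:family}) from the classical case is that $K_\theta$ and $\psi$ are
determined only implicitly, so that even their differentiability has to be
proved.

The earlier treatments known to us handle this point spectrally, following
Miller \cite{Mil} and Nakagawa and Kanaya \cite{NK}. They identify $e^{\psi}$
and $e^{K_\theta}$ with the Perron--Frobenius eigenvalue and eigenvector of
the matrix $\exp(C+\theta^iF_i)$, use the smooth dependence of these on the
matrix, and differentiate. Hayashi and Watanabe \cite{HW} develop the theory
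on this basis in the language of convex functions and Bregman divergences.
Moulos and Anantharam \cite{MA} treat one-parameter families, including the
analyticity of the eigenvalue and eigenvectors. The smoothness argument in
\cite[Remark 2.3]{Nak} combines the algebraic simplicity of the eigenvalue,
the continuity of the roots of a polynomial and the implicit function
theorem. Once smoothness is granted, the derivatives of $\psi$ are quickly
found by taking stationary expectations, as in Sei \cite[Section 2]{Sei}; our
calculation in Section~\ref{sec:eta} is of the same kind.

Our simplification is to remove the spectral part altogether. We take the
stationary pair distribution $p$ as the variable, so that $\log w$ is an
explicit function on a convex set, and we prove
\[
g(X,Y)=\ip{Xp}{Y\log w}.
\]
This identity shows that a linear projection of $\log w$ is a chart. The
projection annihilates $K_\theta$ and $\psi$, so an exponential family is an
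affine subspace in this chart, and in particular it is smooth. The same
identity then gives each formula of the theorem in a line or two. We never
differentiate $K_\theta$. The only outside facts used are the inverse function
theorem and the existence and uniqueness of the stationary distribution,
which is needed already to define $g$.

The ingredients have precedents. Pair distributions are standard in the
large deviation theory of Markov chains \cite{CCC}. Our chart is the gradient
of the negative conditional entropy, which appears as a potential in
\cite{Nak} and, for Markov decision processes, in \cite{MKHDS}. Writing the
Fisher metric as a pairing of the mixture and exponential representations is
classical for distributions \cite{AN}, and Dymetman \cite{Dym} derives much of
the theory of ordinary exponential families from an averaged identity like
our (\ref{eq:average}). What we contribute is the arrangement that lets these
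ideas replace Perron--Frobenius theory; the theorems are Nagaoka's.

The proof occupies Sections~\ref{sec:fisher}--\ref{sec:div}.
Section~\ref{sec:rest}, on which it does not depend, derives the other
theorems of \cite{Nag}.

\section{Definitions and an example}

Let $(\cX,\cE)$ be a finite strongly connected directed graph, where
$|\cX|\ge2$ and $\cE\subset\cX^2$, and let $\cW$ be the set of Markov kernels
$w(y|x)$ that are positive exactly on $\cE$. Each $w\in\cW$ has exactly one
stationary distribution $\pi_w$, and $\pi_w$ is positive
\cite[Section 1.5]{LP}. Let $\cF$ be the space of real functions on $\cE$,
with inner product $\ip{f}{h}=\sum_{(x,y)\in\cE}f(x,y)h(x,y)$. We write
$f(x,+)$ and $f(+,x)$ for the sums of $f$ over the edges leaving and entering
$x$.

An \emph{exponential family} of dimension $d$ is a set
$M=\{w_\theta\mid\theta\in\bR^d\}\subset\cW$, with $\theta\mapsto w_\theta$
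injective, such that (\ref{eq:family}) holds on $\cE$ for some
$C,F_1,\dots,F_d\in\cF$, $K_\theta:\cX\to\bR$ and $\psi(\theta)\in\bR$.
No regularity in $\theta$ is assumed.

Put
\begin{align*}
\cS&=\{p\in\cF\mid p>0,\ \ip{p}{1}=1,\ p(\cdot,+)=p(+,\cdot)\},\\
\cT&=\{u\in\cF\mid \ip{u}{1}=0,\ u(\cdot,+)=u(+,\cdot)\}.
\end{align*}
The formulas
\begin{equation}\label{eq:bij}
p(x,y)=\pi_w(x)\,w(y|x),\qquad w(y|x)=\frac{p(x,y)}{p(x,+)}
\end{equation}
define mutually inverse bijections between $\cW$ and $\cS$. Indeed, for
$p\in\cS$ the kernel on the right has stationary distribution $p(\cdot,+)$.
The set $\cS$ is convex and open in a translate of $\cT$, and we make $\cW$ a
manifold by identifying it with $\cS$. Then $p$ and $\ell=\log w$ are smooth
maps from $\cW$ to $\cF$, and \emph{every derivative of $p$ of positive order
lies in $\cT$}.

Let $\cN\subset\cF$ be the space of functions $\kappa(y)-\kappa(x)+c$, where
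$\kappa:\cX\to\bR$ and $c\in\bR$. For $f\in\cF$,
\begin{equation}\label{eq:tele}
\sum_{(x,y)\in\cE}f(x,y)\{\kappa(y)-\kappa(x)+c\}
=\sum_x\{f(+,x)-f(x,+)\}\kappa(x)+c\,\ip{f}{1}.
\end{equation}
Hence $\cT=\cN^\perp$, and the orthogonal projection $\Pi:\cF\to\cT$ has
kernel $\cN$.

\begin{example}
Let $\cX=\{0,1\}$ and $\cE=\{(0,0),(0,1),(1,0)\}$. Then $\cS$ consists of the
vectors $(1-2s,s,s)$ with $0<s<1/2$. The set $\cW$ has the form
(\ref{eq:family}) with $C=0$, with $F$ the indicator of $(0,1)$, and with
\[
\theta=\log\frac{s(1-s)}{(1-2s)^2},\qquad
\psi=K_\theta(0)-K_\theta(1)=\log\frac{1-s}{1-2s}.
\]
Everything is explicit in $s$, whereas to express $\psi$ in terms of $\theta$
one must solve the characteristic equation $e^{2\psi}-e^\psi=e^\theta$.
\end{example}

\section{Fisher information}\label{sec:fisher}

The Fisher metric on $\cW$, and by restriction on any submanifold, is
\[
g(X,Y)=\sum_{(x,y)\in\cE}p(x,y)\,X\ell(x,y)\,Y\ell(x,y),
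\]
where $X,Y$ are tangent vectors acting as derivatives.

\begin{lemma}\label{lem:fisher}
The form $g$ is positive definite, and
\begin{equation}\label{eq:key}
\ip{p}{X\ell}=0,\qquad g(X,Y)=\ip{Xp}{Y\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $\sum_yw(y|x)=1$ and multiplying by $p(x,+)$ gives
\begin{equation}\label{eq:row}
\sum_yp(x,y)\,X\ell(x,y)=0\qquad\text{for each }x,
\end{equation}
which implies the first formula. Differentiating $p(x,y)=p(x,+)e^{\ell(x,y)}$
gives
\[
Xp(x,y)=p(x,y)\{X\ell(x,y)+a(x)\},\qquad a(x)=X\log p(x,+).
\]
Multiply by $Y\ell(x,y)$ and sum. The term containing $a$ vanishes by
(\ref{eq:row}) applied to $Y$, and the second formula follows.

If $g(X,X)=0$, then $X\ell=0$, so $p+tXp=\{1+ta(x)\}\,p(x,y)$. For small $t$
this is a point of $\cS$ with the same kernel as $p$. Since (\ref{eq:bij}) is
a bijection, $Xp=0$, that is, $X=0$.
\end{proof}

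\section{Affine structures}

The following fact from calculus will be used twice.

\begin{lemma}\label{lem:calc}
Let $U\subset\bR^n$ be open and convex, and let $\Phi:U\to\bR^n$ be smooth,
with $v\cdot d\Phi(v)>0$ at every point for all $v\ne0$. Then $\Phi$ is a
diffeomorphism onto an open set.
\end{lemma}

\begin{proof}
For distinct $a,b\in U$, the function $t\mapsto(b-a)\cdot\Phi(a+t(b-a))$ is
strictly increasing on $[0,1]$, so $\Phi(a)\ne\Phi(b)$. Since $d\Phi$ is
invertible, the inverse function theorem completes the proof.
\end{proof}

\begin{theorem}\label{th:chart}
The map $\Lambda(w)=\Pi\log w$ is a diffeomorphism of $\cW$ onto an open
subset of $\cT$. For an exponential family,
\begin{equation}\label{eq:affine}
\Lambda(w_\theta)=\Pi C+\theta^i\,\Pi F_i ,
\end{equation}
and $\theta\mapsto w_\theta$ is a smooth embedding.
\end{theorem}

\begin{proof}
For $X\ne0$ we have $\ip{Xp}{X\Lambda}=\ip{Xp}{X\ell}=g(X,X)>0$, so
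Lemma~\ref{lem:calc} applies on $\cS$. Applying $\Pi$ to (\ref{eq:family})
gives (\ref{eq:affine}). Its right side is affine in $\theta$, and it is
injective because $\Lambda$ and $\theta\mapsto w_\theta$ are. Composing it
with $\Lambda^{-1}$ therefore gives a smooth embedding.
\end{proof}

In particular, $p$ is a smooth function of $\Pi\log w$, hence of the entries
of $w$. So our manifold structure on $\cW$ is the usual one, and
(\ref{eq:bij}) is a diffeomorphism for it.

\section{Expectation parameters}\label{sec:eta}

Fix an exponential family $M$, and write $p_\theta,\ell_\theta$ for the values
of $p,\ell$ at $w_\theta$. Define
\[
\eta_i=\ip{p_\theta}{F_i},\qquad \varphi=\theta^i\eta_i-\psi,\qquad
\partial_i=\partial/\partial\theta^i,\qquad g_{ij}=g(\partial_i,\partial_j).
\]
By (\ref{eq:tele}), averaging (\ref{eq:family}) against any $q\in\cS$ gives
\begin{equation}\label{eq:average}
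\ip{q}{\ell_\theta}=\ip{q}{C}+\theta^i\ip{q}{F_i}-\psi(\theta).
\end{equation}
Holding $q$ fixed, we see that $\psi$ is smooth. Differentiating
(\ref{eq:affine}) gives
\begin{equation}\label{eq:tangent}
\ip{u}{\partial_j\ell}=\ip{u}{F_j},\qquad
\ip{u}{\partial_i\partial_j\ell}=0\qquad\text{for all }u\in\cT.
\end{equation}

\begin{theorem}\label{th:eta}
We have
\[
\eta_j=\partial_j\psi,\qquad
g_{ij}=\partial_i\eta_j=\partial_i\partial_j\psi,
\]
and $\eta$ is a global coordinate system on $M$. With
$\partial^i=\partial/\partial\eta_i$ and $g^{ij}=g(\partial^i,\partial^j)$,
\[
[g^{ij}]=[g_{ij}]^{-1},\qquad \theta^j=\partial^j\varphi,\qquad
g^{ij}=\partial^i\theta^j=\partial^i\partial^j\varphi .
\]
\end{theorem}

\begin{proof}
Differentiate (\ref{eq:average}) with $q$ fixed, and then put $q=p_\theta$.
By (\ref{eq:key}) the result is $0=\eta_j-\partial_j\psi$. By (\ref{eq:key})
and (\ref{eq:tangent}),
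\[
g_{ij}=\ip{\partial_ip}{\partial_j\ell}=\ip{\partial_ip}{F_j}=\partial_i\eta_j .
\]
This matrix is positive definite by Lemma~\ref{lem:fisher} and
Theorem~\ref{th:chart}, so $\eta$ is a global coordinate system by
Lemma~\ref{lem:calc}. The chain rule gives
$[\partial^i\theta^j]=[g_{ij}]^{-1}$. Thus
$g(\partial^i,\partial_j)=\delta^i_j$ and $g^{ij}=\partial^i\theta^j$.
Finally, $d\psi=\eta_i\,d\theta^i$ gives $d\varphi=\theta^i\,d\eta_i$.
\end{proof}

\section{Dual flatness}

On any submanifold of $\cW$, the e- and m-connections are defined by
\begin{equation}\label{eq:conn}
g(\nabe_XY,Z)=\ip{Zp}{XY\ell},\qquad
g(\nabm_XY,Z)=\ip{XYp}{Z\ell}
\end{equation}
for vector fields $X,Y,Z$. The right sides are linear over functions in $X$
and $Z$, and by (\ref{eq:key}) they obey the Leibniz rule in $Y$, so they do
define connections. For coordinate vector fields they are the Christoffel
symbols of \cite{Nag}.

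\begin{theorem}\label{th:flat}
The connections $\nabe$ and $\nabm$ are dual with respect to $g$. On an
exponential family both are flat, with affine coordinates $\theta$ and $\eta$
respectively.
\end{theorem}

\begin{proof}
Applying $X$ to $g(Y,Z)=\ip{Zp}{Y\ell}$ gives
$Xg(Y,Z)=g(\nabe_XY,Z)+g(Y,\nabm_XZ)$, which is duality. Since $\partial_kp$
and $\partial^i\partial^jp$ lie in $\cT$, (\ref{eq:tangent}) gives
\begin{align*}
g(\nabe_{\partial_i}\partial_j,\partial_k)
&=\ip{\partial_kp}{\partial_i\partial_j\ell}=0,\\
g(\nabm_{\partial^i}\partial^j,\partial_k)
&=\ip{\partial^i\partial^jp}{F_k}=\partial^i\partial^j\eta_k=0 .
\end{align*}
So the Christoffel symbols of $\nabe$ vanish in the coordinates $\theta$, and
those of $\nabm$ vanish in the coordinates $\eta$.
\end{proof}

\section{Canonical divergence}\label{sec:div}

The canonical divergence of $M$ is
$D(w_1|w_2)=\varphi(w_1)+\psi(w_2)-\eta_i(w_1)\theta^i(w_2)$.
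We write $p_k,\ell_k$ for the values of $p,\ell$ at $w_k$.

\begin{theorem}\label{th:div}
For $w_1,w_2\in M$,
\[
D(w_1|w_2)=\sum_{(x,y)\in\cE}p_1(x,y)\log\frac{w_1(y|x)}{w_2(y|x)} .
\]
If $\gamma$ is an m-geodesic from $w_2$ to $w_1$ and $\delta$ is an e-geodesic
from $w_2$ to $w_3$, both in $M$ and parametrized by $[0,1]$, then
\[
D(w_1|w_2)+D(w_2|w_3)-D(w_1|w_3)=g(\dot\gamma(0),\dot\delta(0)).
\]
\end{theorem}

\begin{proof}
With $q=p_1$, (\ref{eq:average}) gives
\[
\ip{p_1}{\ell_1-C}=\varphi(w_1),\qquad
\ip{p_1}{\ell_2-C}=\eta_i(w_1)\theta^i(w_2)-\psi(w_2).
\]
Subtracting proves the first formula. By the definition of $D$, the left side
of the second is
$\{\eta_i(w_1)-\eta_i(w_2)\}\{\theta^i(w_3)-\theta^i(w_2)\}$. So is the right
side, because $\gamma$ is affine in $\eta$, $\delta$ is affine in $\theta$,
and $g(\partial^i,\partial_j)=\delta^i_j$.
\end{proof}

This completes the proof of the main theorem. To see why $D$ is called the
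divergence rate, start chains with kernels $w_1,w_2$ from positive
distributions $q_1,q_2$, and let $\mu_t$ be the law of the first chain at time
$t$. The Kullback--Leibler divergence between the laws of their first $n$
states is
\[
\sum_xq_1(x)\log\frac{q_1(x)}{q_2(x)}
+\sum_{t=1}^{n-1}\sum_{(x,y)\in\cE}\mu_t(x)\,w_1(y|x)
\log\frac{w_1(y|x)}{w_2(y|x)} .
\]
Every limit point of $n^{-1}\sum_{t<n}\mu_t$ is a stationary distribution of
$w_1$, and hence equals $\pi_{w_1}$. The expression above, divided by $n$,
therefore tends to $D(w_1|w_2)$.

\section{Remaining statements}\label{sec:rest}

So far the family $M$ has been given. Theorems 1 and 2 of \cite{Nag} say that
every choice of $C$ and $F_i$ can be normalized, and they are obtained there
from the Perron--Frobenius theorem. Here they follow from one estimate.

\begin{theorem}\label{th:onto}
The map $\Lambda$ is a diffeomorphism of $\cW$ onto $\cT$.
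\end{theorem}

\begin{proof}
The image is nonempty and open, so it suffices to show that it is closed.
Any edge $e$ lies on a directed cycle with $m\le|\cX|$ edges. Let $r\in\cF$ be
the uniform distribution on these edges. For $w\in\cW$ we have $r-p\in\cT$ and
$\|r-p\|\le2$. Also $\ell\le0$, and $-\ip{p}{\ell}\le\log|\cX|$ because it is
an average of entropies of distributions on $\cX$. Hence
\[
\frac{\ell(e)}{m}\ \ge\ \ip{r}{\ell}
=\ip{p}{\ell}+\ip{r-p}{\Lambda(w)}
\ \ge\ -\log|\cX|-2\|\Lambda(w)\| .
\]
If $\Lambda(w_n)$ converges, the entries of $w_n$ on $\cE$ are thus bounded
away from zero. A subsequence converges to some $w\in\cW$, and
$\Lambda(w)=\lim\Lambda(w_n)$.
\end{proof}

\begin{corollary}\label{cor:pf}
For each $f\in\cF$ there is a unique $w=\Delta(f)\in\cW$ of the form
\[
w(y|x)=\exp\{f(x,y)+\kappa(y)-\kappa(x)-c\}.
\]
The number $c$ is unique, and $\kappa$ is unique up to an additive constant.
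The map $\Delta$ induces a diffeomorphism from $\cF/\cN$ to $\cW$, under which
the affine subspaces of dimension $d$ correspond bijectively to the
exponential families of dimension $d$.
\end{corollary}

\begin{proof}
The displayed condition says that $\Lambda(w)=\Pi f$, so
$\Delta=\Lambda^{-1}\circ\Pi$. Averaging $f-\log w$ against any $q\in\cS$
determines $c$, and connectivity then determines $\kappa$ up to a constant.
An exponential family corresponds to an affine subspace of the same dimension
by (\ref{eq:affine}). Conversely, if $F_1,\dots,F_d$ are linearly independent
modulo $\cN$, then $\theta\mapsto\Delta(C+\theta^iF_i)$ is injective and
satisfies (\ref{eq:family}).
\end{proof}

The uniqueness assertion shows that $\dim\cN=|\cX|$, so $\cW$ is an
exponential family of dimension $|\cE|-|\cX|$. The one-dimensional family
through distinct kernels $w_0,w_1$ is $t\mapsto\Delta((1-t)\ell_0+t\ell_1)$. A
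nonempty subset of $\cW$ is an exponential family exactly when it contains
this curve for any two of its points, since that property characterizes affine
subspaces. These are Corollaries 1--3 of \cite{Nag}. His Theorems 6 and 7 take
the following form.

\begin{corollary}
\begin{enumerate}
\item[(a)] A nonempty, connected, closed submanifold $N$ of an exponential
family $M$ is an exponential family if and only if it is auto-parallel for the
e-connection of $M$.
\item[(b)] The m-connection of $\cW$ is the flat connection of the convex set
$\cS$. The m-geodesic from $w_0$ to $w_1$ is $p_t=(1-t)p_0+tp_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{th:flat}, $\nabe$ is the standard connection of $\bR^d$ in
the coordinates $\theta$. So the connected submanifold $N$ is auto-parallel
exactly when its tangent space is constant, that is, when $\theta(N)$ is open
in an affine subspace. Being closed, it is then the whole subspace. By
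(\ref{eq:affine}) and Corollary~\ref{cor:pf}, $\theta(N)$ is an affine subspace
exactly when $N$ is an exponential family.

(b) Since $XYp\in\cT$, there is a vector field $V$ on $\cW$ with $Vp=XYp$. By
(\ref{eq:key}) and (\ref{eq:conn}), $g(V,Z)=g(\nabm_XY,Z)$ for all $Z$. Hence
$(\nabm_XY)p=XYp$.
\end{proof}

The words ``connected'' and ``closed'' in (a) do not appear in \cite{Nag}, but
they are needed when the natural parameter ranges over all of $\bR^d$. A pair
of points, or a bounded open arc of an e-geodesic, is auto-parallel without
being an exponential family.

\end{document}
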